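# ZERO DUALITY GAP FOR INCREASING LAGRANGE-TYPE FUNCTIONS: A PROOF BY FINITELY MANY TEST POINTS

Claude

*Autonomous unpublished manuscript*

The paper gives a short proof of the zero duality gap theorem of Evtushenko, Rubinov and Zhadan. That theorem concerns problems with $m$ inequality constraints, a uniformly continuous objective with positive infimum, and an upper semicontinuous relaxation of the feasible set. The Lagrange-type function is generated by an increasing function of the objective and the constraint violations, which equals the objective at zero violation and otherwise diverges as the parameters grow. We bound the dual function from below by the values of this generating function at $m+1$ points of the image space. No lemmas, sequences or minimizers are needed. The same points show exactly how far the divergence hypothesis can be weakened.

Keywords: Constrained optimization; Auxiliary function; Separation function; Image space; Zero duality gap

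## 1 INTRODUCTION

Penalty and Lagrange-type functions replace a constrained problem by a family of unconstrained ones. The first question about such a family is whether it recovers the optimal value. We study this question for the problem $P(f,g)$:

> *minimize $f(x)$ over the points $x$ of a metric space $X$ at which $g^1(x)\le 0,\dots,g^m(x)\le 0$.*

A function $h(u,v;\omega)$, depending on a parameter $\omega\in\Omega$, generates an auxiliary function and a dual function

$$M(x,\omega)=h(f(x),g(x);\omega),\qquad \mathcal Q(\omega)=\inf_{x\in Y}M(x,\omega),\tag{1}$$

where $Y\subseteq X$ contains all feasible points. The *zero duality gap property* means that $\sup_{\omega}\mathcal Q(\omega)$ is the optimal value of $P(f,g)$.

Following Andramonov [1], Evtushenko, Rubinov and Zhadan [6, Theorem 7.1] proved this property under the monotonicity, divergence and continuity assumptions recalled in Section 2. The function $h$ need not be convex, continuous, or additive in $u$. This is the main theorem of [6]; the other theorems there are quoted from earlier work. Its proof first shows, by contradiction along a sequence of parameters, that minimizers of $M(\cdot,\omega)$ become almost feasible. It then compares such a minimizer with a nearby feasible point.

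A second approach relates the duality gap to lower semicontinuity of the perturbation function. It goes back to Rockafellar [8] and Balder [2]. For nonlinear Lagrange-type functions it was developed by Rubinov, Huang and Yang [9], and further in [3, 10, 11]. Recent versions for functions additive in $f$ are due to Dolgopolik [4, 5].

Our proof needs neither minimizers nor a general duality criterion. After negative constraint values are replaced by zero, the whole image of the problem lies above $m+1$ points that do not depend on $\omega$. Since $h$ is increasing, it is enough to evaluate $h$ at those points.

The ingredients have precedents. Treating almost feasible points separately from the others is classical [2, 8]. The image space viewpoint is Giannessi's [7]. Comparison with a point on a constraint axis occurs inside the proof of [6, Lemma 7.2]. Our contribution is to use these points for all $x\in Y$ at once, which makes the rest of the argument unnecessary. The result is simpler than any other proof of the theorem known to us. However, our comparison with [2–5, 8–11] rests on the form of their results and not on a line-by-line reading of their proofs, and so short an argument may be known to specialists.

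Section 2 lists the assumptions, and Section 3 contains the entire proof. Section 4, which the proof does not use, shows that the test points lose nothing.

## 2 PRELIMINARIES

We use the following notation:

- vectors are ordered coordinate-wise, and $v_+$ has coordinates $\max(v^j,0)$;
- $e_1,\dots,e_m$ are the unit vectors of $\mathbb R^m$;
- $d$ is the metric of $X$, and $f:X\to\mathbb R$, $g=(g^1,\dots,g^m):X\to\mathbb R^m$;
- $X_0=\{x\in X: g(x)\le 0\}$ is the feasible set, assumed nonempty, and $X_0\subseteq Y\subseteq X$;
- $\rho=\inf_{X_0}f$ and $\gamma=\inf_Y f$;
- $G(\delta)=\{x\in Y: g^j(x)\le\delta,\ j=1,\dots,m\}$.

The first assumption concerns the problem.

**Assumption 2.1.**

(P1) *For every $\mu>0$ there is $\delta>0$ such that each $x\in G(\delta)$ satisfies $d(x,z)\le\mu$ for some $z\in X_0$.*

(P2) *The function $f$ is uniformly continuous on $Y$, and $\gamma>0$.*

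In particular, $0<\gamma\le\rho<+\infty$. The second assumption concerns $\Omega$ and $h$.

**Assumption 2.2.** *The set $\Omega\subseteq\mathbb R^k$ contains $(\lambda,\dots,\lambda)$ for every $\lambda>0$. For all $u>0$, $v\in\mathbb R^m$ and $\omega\in\Omega$:*

(H1) $h(u,v;\omega)=h(u,v_+;\omega)$;

(H2) $h(u,0;\omega)=u$;

(H3) *if $v\ge0$ and $v\ne0$, then $h(u,v;\omega)\to+\infty$ as $\min_i\omega^i\to+\infty$;*

(H4) *$h(u,v;\omega)\le h(u',v';\omega)$ whenever $u\le u'$ and $0\le v\le v'$.*

**Remark 2.1.** These conditions follow from Assumptions 7.1–7.3 of [6]. Condition (P1) is the metric form of the inclusion $G(\delta)\subset G(0)+\mu B$ used there, where $B$ is the unit ball. It is also assumed in [6] that $\rho$ and the infimum in (1) are attained. We assume neither, so Theorem 3.1 below contains [6, Theorem 7.1] in full.

## 3 THE ZERO DUALITY GAP PROPERTY

**Theorem 3.1.** *Under Assumptions* 2.1 *and* 2.2,

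$$\sup_{\omega\in\Omega}\ \inf_{x\in Y}h(f(x),g(x);\omega)=\rho .$$

**Proof.** By (H1) and (H2), $M(\cdot,\omega)=f$ on $X_0$, so $\mathcal Q(\omega)\le\rho$ for all $\omega$. Fix $r\in(0,\rho)$. It suffices to find $\omega$ with $\mathcal Q(\omega)\ge r$.

By (P2), there is $\mu>0$ such that $f$ changes by at most $\rho-r$ between points of $Y$ at distance at most $\mu$. Take the corresponding $\delta$ from (P1). Since $f\ge\rho$ on $X_0$, we get $f\ge r$ on $G(\delta)$. Put

$$p_0=(r,0),\qquad p_j=(\gamma,\delta e_j)\quad(j=1,\dots,m).$$

For $x\in Y$, the vector $(f(x),g(x)_+)$ is $\ge p_0$ if $x\in G(\delta)$. Otherwise $g^j(x)>\delta$ for some $j$, and the vector is $\ge p_j$. Hence, by (H1) and (H4),

$$\mathcal Q(\omega)\ \ge\ \min_{0\le j\le m}h(p_j;\omega)\qquad\text{for all }\omega\in\Omega.\tag{2}$$

Now $h(p_0;\omega)=r$ by (H2), and by (H3) the other $m$ values exceed $r$ for $\omega=(\lambda,\dots,\lambda)$ with $\lambda$ large. $\square$

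**Remark 3.1.** The proof says which parameters work: $\mathcal Q(\omega)\ge r$ as soon as the $m$ inequalities $h(\gamma,\delta e_j;\omega)\ge r$ hold. In particular, $\mathcal Q(\omega)\to\rho$ as $\min_i\omega^i\to+\infty$.

**Remark 3.2.** In [6] the parameter is chosen so as to control the location of a minimizer of $M(\cdot,\omega)$, and this minimizer moves with $\omega$. That is why the argument needs existence of minimizers, a separate lemma proved by contradiction, and a subsequence along which one fixed constraint is violated. The points $p_j$ do not move, so all three steps disappear.

**Remark 3.3.** To deduce Theorem 3.1 from a criterion of perturbation type, one would first verify two hypotheses.

1) The function $\beta(\delta)=\inf_{G(\delta)}f$ tends to $\rho$ as $\delta\downarrow0$. This is our inequality $f\ge r$ on $G(\delta)$.

2) The auxiliary function grows uniformly outside $G(\delta)$; compare axiom (A12) of [4]. Condition (H3) is only pointwise, and the comparison with $p_1,\dots,p_m$ is what makes it uniform.

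These two verifications already make up the proof above, so the criterion and its own proof can be omitted. We also see that Assumption 2.1 may be replaced by $\gamma>0$ together with 1).

## 4 SHARPNESS OF THE TEST POINTS

Estimate (2) is an equality for a problem whose image consists of the test points alone. This identifies the weakest condition that can replace (H3).

**Proposition 4.1.** *Let $\Omega$ be any nonempty set, and let $h$ satisfy* (H1), (H2) *and* (H4). *The zero duality gap property holds for all $X$, $Y$, $f$, $g$ satisfying Assumption* 2.1 *if and only if*

$$\sup_{\omega\in\Omega}\ \min_{1\le j\le m}h(a,\delta e_j;\omega)=+\infty\qquad\text{for all }a>0,\ \delta>0.\tag{3}$$

**Proof.** Suppose that (3) holds. The proof of Theorem 3.1 uses (H3) and the form of $\Omega$ only in its last sentence. There, (3) with $a=\gamma$ supplies a suitable $\omega$.

Conversely, fix $a,\delta>0$ and $r>a$. Let $X=Y=\{0,1,\dots,m\}\subset\mathbb R$, and define

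$$(f(0),g(0))=(r,0),\qquad (f(j),g(j))=(a,\delta e_j)\quad(j=1,\dots,m).\tag{4}$$

Then $X_0=G(\delta/2)=\{0\}$, $\rho=r$ and $\gamma=a$, so Assumption 2.1 holds. Moreover,

$$\mathcal Q(\omega)=\min\Big\{r,\ \min_{1\le j\le m}h(a,\delta e_j;\omega)\Big\}.$$

The zero duality gap property therefore forces the supremum in (3) to be at least $r$. Since $r>a$ is arbitrary, (3) follows. $\square$

**Remark 4.1.** The number $m+1$ of test points cannot be reduced in general. Suppose that a point $(u,v)$ with $u>0$, $v\ge0$ lies below two different points of (4). Then $v=0$ and $u\le a$, so $h(u,v;\omega)\le a$ for every $\omega$. Thus an estimate of the form (2) for problem (4) can exceed $a$ only if it uses a separate test point for each of the $m+1$ image points.

## REFERENCES

[1] M.Yu. Andramonov (2000). An approach to constructing generalized penalty function. In: A.M. Rubinov and B.M. Glover (Eds.), *Optimization and Related Topics*, 3–14. Kluwer Academic Publishers.

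[2] E.J. Balder (1977). An extension of duality-stability relations to nonconvex optimization problems, *SIAM J. Control Optim.*, **15**, 329–343.

[3] R.S. Burachik and A.M. Rubinov (2005). On the absence of duality gap for Lagrange-type functions, *J. Ind. Manag. Optim.*, **1**, 33–38.

[4] M.V. Dolgopolik (2024). Convergence analysis of primal-dual augmented Lagrangian methods and duality theory, arXiv:2409.13974.

[5] M.V. Dolgopolik (2025). Exact penalty functions and global saddle points of augmented Lagrangians for well-posed constrained optimization problems, arXiv:2508.16462.

[6] Yu.G. Evtushenko, A.M. Rubinov and V.G. Zhadan (2001). General Lagrange-type functions in constrained global optimization. Part I: Auxiliary functions and optimality conditions, *Optimization Methods and Software*, **16**, 193–230.

[7] F. Giannessi (1984). Theorems of the alternative and optimality conditions, *J. Optim. Theory Appl.*, **42**, 331–365.

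[8] R.T. Rockafellar (1974). Augmented Lagrange multiplier functions and duality in nonconvex programming, *SIAM J. Control*, **12**, 268–285.

[9] A.M. Rubinov, X.X. Huang and X.Q. Yang (2002). The zero duality gap property and lower semicontinuity of the perturbation function, *Math. Oper. Res.*, **27**, 775–791.

[10] A.M. Rubinov and X.Q. Yang (2003). *Lagrange-type Functions in Constrained Non-Convex Optimization*. Kluwer Academic Publishers.

[11] C.Y. Wang, X.Q. Yang and X.M. Yang (2007). Unified nonlinear Lagrangian approach to duality and optimal paths, *J. Optim. Theory Appl.*, **135**, 85–100.
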